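# Annealing Random Quantised Neural Networks: the Sharp Rate and the Gradient Cost of Compositional Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive noise annealing trains a quantised neural network (QNN) by smoothing each layer with noise and then removing the noise. Spallanzani, Leonardi and Benini gave sufficient conditions for the smoothed features of a fixed network to converge to the quantised ones. We determine how fast this convergence can be, uniformly in the width $n$ and the depth $D$, and what it costs in the backward pass.

We assume Gaussian biases, i.i.d. symmetric weights with a finite fourth moment (ternary weights, for instance), and $2D\le\exp(c_0n^{1/4})$. The noise is bounded, normal or logistic, and the forward pass either averages or samples it. For every schedule, we find the mean-square gap between the two networks up to constant factors. The upper bound also holds for all weights of bounded norm. In wide networks, a small gap $\eta$ requires noise at most $(C\eta)^{2^{D-\ell}}$ in layer $\ell$. With bounded noise, it confines the gradient to the last $\log_2\log_2 n$ or so layers.

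We then compare layer-wise averaging with all differentiable surrogates. In wide networks, every surrogate has mean squared gradient at least $(C\eta)^{1-2^D}$, and a squaring schedule attains this up to the value of $C$. Beyond depth $\log_2\log_2 n+3$, the best surrogate needs only $\Theta(n^2/\eta)$, whereas every layer-wise schedule pays a factor of order at least $n$ for each further layer. The results do not describe training trajectories, nor do they constrain estimators with a hard forward pass.

## 1. Introduction

QNNs compute with a few bits per operand, which suits them to small devices. Their activations are stair functions, so gradient-based training needs a substitute for the derivative. The straight-through estimator (STE) [2] borrows it from a smooth function.

Spallanzani, Leonardi and Benini [1] describe such smooth functions as averages of a quantiser over additive noise. Their additive noise annealing (ANA) algorithm drives this noise to zero, with a separate schedule for each layer. Their main theorem, on *compositional convergence*, states that the smoothed features of a Heaviside network converge when the schedules are suitably synchronised, with earlier layers going first. It is a sufficient condition for one network and one input. It does not say how much faster the earlier layers must go in a large network, or whether any gradient survives once the two networks agree.

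**Background & related work.** Hardening a network from input to output is an established heuristic, used in Whetstone [3] and studied experimentally by Smith and Islam [4].

The mechanism behind our bounds is known from random threshold networks: one layer turns a disagreement on a fraction $d$ of the neurons into one on a fraction of order $\sqrt d$ [5, 6, 7]. Jonasson, Steif and Zetterqvist [8] analyse the resulting binomial chain at finite width. Jonasson [9] adds Gaussian biases and shows that one flipped bit spreads to a constant fraction of the neurons within $O(\log\log n)$ layers. These two papers compare two inputs of a hard sign network with Gaussian weights. We adapt their Chernoff argument in Lemma 8, and claim neither the square-root law nor its $\log\log n$ time scale as new.

For the backward pass, Shekhovtsov [10] shows that Gumbel-Softmax gradients at low temperature have large variance and rarely pass through many layers. Wagner, Khajwal and Ong [11] bound the gradient variance of smoothed nested conditionals from above. Eilers, Memmesheimer and Goedeke [12] show that the tangent kernel diverges as the smoothing is removed. These analyses use one smoothing parameter for all layers. To our knowledge, no earlier work gives matching bounds for arbitrary layer-wise schedules, or compares them with arbitrary surrogates. Is there a schedule that is both accurate and trainable? If not, is the schedule at fault, or the network itself?

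**Main contributions.** For the random networks defined in Section 2.1:

- we give a formula for the gap between regularised and quantised features under every schedule, with constants independent of width and depth (Theorem 1);
- for bounded noise and a fixed small gap, we show that the largest number of layers that can reliably receive a gradient is $\log_2\log_2 n+O(1)$, in networks at least that deep (Proposition 2);
- we find the least mean squared gradient of any differentiable surrogate with a given small gap, up to a constant factor in the gap. Layer-wise regularisation attains it in wide networks and misses it by a factor exponential in the depth in deep ones (Theorem 3).

Section 2 treats the forward pass and Section 3 the backward pass. Section 4 applies the results to the schedules of ANA, and Section 5 concludes. All proofs are in Appendix A.

## 2. Analysing the forward pass

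### 2.1. Quantised and regularised networks

Fix levels $q_0<\dots<q_{K-1}$ and thresholds $\theta_1<\dots<\theta_{K-1}$, with $K\ge2$. The **quantiser** is
$$\sigma(s)=q_0+\sum_{k=1}^{K-1}(q_k-q_{k-1})\,\mathbf 1\{s\ge\theta_k\}.$$

Let $n\ge4$ be the **width** and $D\ge1$ the **number of quantised layers**. For a fixed input $x_0\in[-1,1]^n$, the **quantised features** are
$$x_\ell=\sigma(s_\ell),\qquad s_\ell=W_\ell x_{\ell-1}+b_\ell,\qquad \ell=1,\dots,D.$$
The biases have independent standard normal entries. All weight matrices and bias vectors are mutually independent.

We call the weights **$\Lambda$-bounded** if $\mathbb E\|W_\ell v\|^2\le\Lambda^2\|v\|^2$ for every $\ell$ and every fixed $v$. This includes all deterministic matrices of operator norm at most $\Lambda$. We call them **i.i.d.** if their entries are independent copies of $\xi/\sqrt n$, where $\xi$ is symmetric, $\mathbb E\xi^2=1$ and $\mathbb E\xi^4<\infty$. Binary, ternary and Gaussian weights are examples. I.i.d. weights are $1$-bounded.

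The **noise** $Z$ has a bounded density $\mu$, and is bounded, normal or logistic. It need not be centred. This covers the four noise types of [1]. A **schedule** is a vector $(\lambda_1,\dots,\lambda_D)\in(0,1]^D$, thought of as one instant of the annealing. We put $\sigma_\lambda(s)=\mathbb E\,\sigma(s-\lambda Z)$.

The **regularised features** are defined by $\tilde x_0=x_0$, by $\tilde s_\ell=W_\ell\tilde x_{\ell-1}+b_\ell$, and by one of two forward strategies from [1]:

- **expectation:** $\tilde x_{\ell,i}=\sigma_{\lambda_\ell}(\tilde s_{\ell,i})$;
- **random:** $\tilde x_{\ell,i}=\sigma(\tilde s_{\ell,i}-\lambda_\ell Z_{\ell,i})$, with independent copies $Z_{\ell,i}$ of $Z$.

As in the theorem of [1], only the activations are regularised. The **gap** is
$$\Gamma=\mathbb E\,d_D,\qquad d_\ell=\tfrac1n\|\tilde x_\ell-x_\ell\|^2.$$

The positive constants $c,C,c_0,\eta_0$ depend only on $\sigma$, the law of $Z$, and the law of $\xi$ or the bound $\Lambda$. The values of $c$ and $C$ may change from line to line. Our lower bounds need the depth restriction
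$$2D\le\exp(c_0n^{1/4}).\tag{1}$$

### 2.2. The rate of compositional convergence

The **tail index** $\alpha$ is $1/2$ for normal noise and $1$ for logistic noise under the expectation strategy. It is $0$ in all other cases. Define
$$\gamma_\ell=2^{\ell-D},\qquad g_\ell=\min\{1/\gamma_\ell,\log_2n\},\qquad \bar\lambda_\ell=\min\{1,g_\ell^{\alpha}\lambda_\ell\}.$$
Layer $\ell$ is **dense** if $n\bar\lambda_\ell\ge1$ and **sparse** otherwise. Roughly, $n\bar\lambda_\ell$ counts the neurons whose output the noise affects. With an empty maximum read as zero, the **rate** of the schedule is
$$R=\min\Big\{1,\ \max_{\ell\text{ dense}}\bar\lambda_\ell^{\gamma_\ell}+\sum_{\ell\text{ sparse}}\bar\lambda_\ell\,n^{1-\gamma_\ell}\Big\}.\tag{2}$$

**Theorem 1.** *The following hold for every schedule and both strategies.*

*(i) If the weights are $\Lambda$-bounded, then $\Gamma\le CR$.*

*(ii) If the weights are i.i.d. and (1) holds, then $\Gamma\ge cR$.*

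*Claim (ii) remains true, with $\alpha=0$, when each $\sigma_{\lambda_\ell}$ is replaced by an arbitrary $(1/\lambda_\ell)$-Lipschitz function with values in $[q_0,q_{K-1}]$.*

Thus random ternary networks are a worst case among all networks with $\Lambda$-bounded weights and Gaussian biases, up to constants. For fixed $n$ and $D$, the gap vanishes whenever all noise levels do, in any order. What synchronisation controls is the rate. If all layers are dense, then
$$c\max_\ell\lambda_\ell^{2^{\ell-D}}\le\Gamma\le C\max_\ell\lambda_\ell^{2^{\ell-D}},\tag{3}$$
because $g_\ell^{\alpha\gamma_\ell}\le2$. The largest noise levels compatible with a given gap therefore form a **squaring schedule**, $\lambda_{\ell-1}=\lambda_\ell^2$. By the last claim of the theorem, shifting or reshaping a regularisation cannot help unless its slope also grows.

## 3. The cost of the backward pass

### 3.1. How many layers can be trained?

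ANA propagates gradients with
$$\sigma_\lambda'(s)=\frac1\lambda\sum_k(q_k-q_{k-1})\,\mu\Big(\frac{s-\theta_k}\lambda\Big).$$
Let $S_j$ be the diagonal matrix with entries $\sigma'_{\lambda_j}(\tilde s_{j,i})$, and let
$$J_\ell=S_DW_D\cdots S_{\ell+1}W_{\ell+1}S_\ell.$$
For any loss depending on $\tilde x_D$, the backpropagated gradients of $W_\ell$ and $b_\ell$ vanish when $J_\ell=0$. We write
$$k_n=\lceil\log_2\log_2n\rceil,\qquad m=\max\{0,D-k_n\},\qquad\bar n=n(\log_2n)^\alpha.$$

**Proposition 2.** *Assume i.i.d. weights, bounded noise, condition (1) and $0<\eta\le\eta_0$. The following hold for both strategies.*

*(i) If $\Gamma\le\eta$, then for every $\ell\le m$, with $\nu=m-\ell+1$,*
$$\mathbb P(J_\ell\ne0)\le(C\eta/\nu)^\nu.$$

*(ii) There is a schedule with $\Gamma\le\eta$ such that $\mathbb P(J_\ell=0)\le k_ne^{-c\sqrt n}$ for every layer $\ell$ satisfying*
$$D-\ell+1\le\log_2\log_2n-\log_2\log_2(C/\eta).$$

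An accurate schedule must therefore have frozen all but its last $k_n$ layers. Below these layers, the chance of seeing any gradient decays faster than exponentially with the distance.

### 3.2. Comparison with arbitrary surrogates

We now ask whether a different smoothing could do better. Regard $x_D$ as a function of $b_1$, which can be read either as a parameter or as Gaussian data entering the first layer. Let $\zeta$ collect all the other weights and biases.

A **surrogate** is a measurable function $G(b_1,\zeta)\in\mathbb R^n$ that is locally Lipschitz in $b_1$. It need not be a network. Its **gap** and **energy** are
$$\tfrac1n\mathbb E\|G-x_D\|^2\qquad\text{and}\qquad\mathcal E(G)=\tfrac1n\mathbb E\|\partial G/\partial b_1\|_F^2.$$
The energy is the mean squared gradient of an independent random linear read-out of $G$, whose entries are i.i.d. and centred with variance $1/n$.

Under the expectation strategy, $\tilde x_D$ is a surrogate. Its Jacobian is $J_1$ almost surely, since every pre-activation has a density. Let $\mathcal E_{\rm all}(\eta)$ be the infimum of the energy over all surrogates with gap at most $\eta$. Let $\mathcal E_{\rm layer}(\eta)$ be the same infimum over the surrogates $\tilde x_D$ obtained from schedules.

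**Theorem 3.** *Assume i.i.d. weights, condition (1) and $0<\eta\le\eta_0$. Define*
$$F(\eta)=\min\big\{\eta^{1-2^D},\ n^{2-2^{2-D}}/\eta\big\}.$$

*(i) We have $F(C\eta)\le\mathcal E_{\rm all}(\eta)\le F(\eta/C)$.*

*(ii) If $n\ge(C/\eta)^{2^{D-1}}$, then*
$$(C\eta)^{1-2^D}\le\mathcal E_{\rm all}(\eta)\le\mathcal E_{\rm layer}(\eta)\le(\eta/C)^{1-2^D},$$
*and a squaring schedule achieves the last bound.*

*(iii) If $m\ge2$, then $cn^2/\eta\le\mathcal E_{\rm all}(\eta)\le Cn^2/\eta$, whereas*
$$(c\,\bar nm/\eta)^m\le\mathcal E_{\rm layer}(\eta)\le(C\,\bar nD/\eta)^D.$$

In the wide regime (ii), the doubly exponential cost belongs to the quantised network, and no method avoids it. This includes retraining the weights as functions of $\zeta$. A network with weight norms at most $\Lambda$ and $(1/\lambda_\ell)$-Lipschitz activations has energy at most $\Lambda^{2D-2}\prod_\ell\lambda_\ell^{-2}$. Reaching gap $\eta$ therefore still requires $\prod_\ell\lambda_\ell\le\Lambda^{D-1}(C\eta)^{(2^D-1)/2}$.

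In the deep regime (iii), the cost belongs to layer-wise regularisation. The optimal surrogate perturbs only $b_1$ and averages the output of the whole hard network, and its energy stops growing with the depth. We do not claim that this surrogate can be evaluated efficiently.

## 4. Consequences for ANA schedules

We compare the formulas with the design choices tested in [1], keeping the assumptions of Theorem 1(ii). Those experiments involve trained networks, so the agreement is only qualitative.

**Noise type.** The noise type enters (2) only through the factors $g_\ell^\alpha\le\log_2n$. These have no effect beyond constants when all layers are dense, or under the random strategy. The experiments likewise found little dependence on the noise type.

**Decay power law.** Let $\lambda_\ell=\lambda^{p_\ell}$, with all layers dense. By (3), the gap has exponent $\min_\ell p_\ell2^{\ell-D}$ in $\lambda$. The homogeneous law $p_\ell=p$ and the progressive law $p_\ell=p/\ell$ both give $p\,2^{1-D}$. To obtain the exponent $p_D$ of the last layer, one needs $p_\ell\ge2^{D-\ell}p_D$ for all $\ell$. The experiments found no benefit from the progressive law.

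**Decay interval.** Suppose that the noise is bounded, that $m\ge1$, and that the first layer is the noisiest. The last condition describes the *overlapped* and *same end* intervals with a homogeneous law and equal initial noise. A small gap $\eta$ then forces $n\lambda_D\le n\lambda_1\le C\eta$. With probability at least $1-C\eta$, no quantised layer receives a gradient. In the final stage of the *partition* interval, by contrast, the rate reduces to $\lambda_D$, and the last layer can stay dense while the gap is small.

## 5. Conclusions

We determined the order of the gap in compositional convergence for random QNNs under every schedule, together with the gradient energy needed to make it small. Squaring the noise from each layer to the preceding one is optimal among all differentiable surrogates in wide networks. In deep networks, no layer-wise schedule comes close to the optimum.

The lower bounds exclude better guarantees over the class of $\Lambda$-bounded weights, but a particular trained network may behave better, for example by acquiring margins. An STE with a hard forward pass has zero gap by construction, so our bounds do not restrict its noise levels. Describing the gap along a training trajectory remains open.

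## A. Proofs

Let $\Delta=\min_k(q_k-q_{k-1})$, $\omega=q_{K-1}-q_0$ and $\theta=\theta_1$. All features lie in $[-M,M]^n$, where $M=\max\{1,|q_0|,|q_{K-1}|\}$. Let $\mathcal F_\ell$ be generated by the weights, biases and noise samples of layers $1,\dots,\ell$.

We use two elementary facts. If $N$ is binomial with parameters $n$ and $p\ge a\lambda$, where $a,\lambda,\gamma\in(0,1]$ and $n\lambda\ge1$, then
$$\mathbb E(N/n)^\gamma\ge a^2\lambda^\gamma/16.\tag{4}$$
Indeed, the Paley–Zygmund inequality gives $\mathbb P(N\ge np/2)\ge np/(4np+4)\ge a/8$. Also, for $a\in(0,1]$ and $u\ge0$,
$$1-e^{-au}\ge\tfrac a2\min\{1,u\}.\tag{5}$$

**Lemma 4.** *We have $g_j=\log_2n$ for $j\le m$ and $g_j=1/\gamma_j$ for $j>m$. If $R<1/2$, then $\bar\lambda_j=g_j^\alpha\lambda_j\le R$ for all $j$, and $\sum_{j\le m}\bar n\lambda_j\le2R$.*

*Proof.* The first claim follows from $2^{k_n-1}<\log_2n\le2^{k_n}$. Suppose $R<1/2$. The term of layer $j$ in (2) is at least $\bar\lambda_j$, so $\bar\lambda_j\le R<1$. For $j\le m$ we have $n^{-\gamma_j}\ge1/2$. If such a layer were dense, its term would be at least $1/2$. It is therefore sparse, and contributes at least $n\bar\lambda_j/2=\bar n\lambda_j/2$ to the sum. ∎

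**Lemma 5.** *Let $w$ be a row of an i.i.d. weight matrix, and fix $x,\tilde x\in[-M,M]^n$. Put $\kappa=\max\{3,\mathbb E\xi^4\}$, $H=M\sqrt{32\kappa}$ and*
$$\mathcal B=\{|w\cdot x|\le H,\ |w\cdot\tilde x|\le H\}.$$
*For every fixed matrix $B$ with $n$ rows,*
$$\mathbb P\big(\mathcal B,\ \|B^\top w\|^2\ge\|B\|_F^2/(2n)\big)\ge1/(8\kappa).$$

*Proof.* Chebyshev's inequality gives $\mathbb P(\mathcal B^c)\le1/(16\kappa)$. For every vector $v$ we have $\mathbb E(w\cdot v)^4\le\kappa(\|v\|^2/n)^2$. By Minkowski's inequality over the columns, $X=\|B^\top w\|^2$ satisfies $\mathbb EX^2\le\kappa(\mathbb EX)^2$, with $\mathbb EX=\|B\|_F^2/n$. Paley–Zygmund gives $\mathbb P(X\ge\mathbb EX/2)\ge1/(4\kappa)$. Subtract $\mathbb P(\mathcal B^c)$. ∎

We say that neuron $(\ell,i)$ **flips** if $\sigma(\tilde s_{\ell,i})\ne\sigma(s_{\ell,i})$. Its **residual** is $e_{\ell,i}=|\tilde x_{\ell,i}-\sigma(\tilde s_{\ell,i})|$, and its **error** is $|\tilde x_{\ell,i}-x_{\ell,i}|$.

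**Lemma 6.** *Assume $\Lambda$-bounded weights and condition on $\mathcal F_{\ell-1}$. The expected number of flips in layer $\ell$ is at most $Cn\sqrt{d_{\ell-1}}$. Moreover, for $0<\gamma\le1$,*
$$\mathbb E\,e_{\ell,i}^{2\gamma}\le C\gamma^{-\alpha}\lambda_\ell,\qquad\mathbb E\min\{1,\sqrt n\,e_{\ell,i}\}\le C(\log_2n)^\alpha\lambda_\ell.$$

*Proof.* Given $W_\ell$, the vector $t=\tilde s_\ell-s_\ell$ is fixed and each pre-activation has density at most $1$. Neuron $i$ thus flips with probability at most $(K-1)|t_i|$. The first claim follows from
$$\mathbb E\sum_i|t_i|\le\sqrt n\,\mathbb E\|t\|\le\Lambda n\sqrt{d_{\ell-1}}.$$

Let $U$ be the distance from $\tilde s_{\ell,i}$ to the nearest threshold, divided by $\lambda_\ell$. Its density is at most $C\lambda_\ell$, and the noise can change the output of $\sigma$ only if $|Z|\ge U$.

Under the random strategy, $\mathbb P(e_{\ell,i}\ne0)\le C\lambda_\ell\mathbb E|Z|$. Under the expectation strategy with bounded noise, $\mathbb P(e_{\ell,i}\ne0)\le C\lambda_\ell\|Z\|_\infty$. Since $e_{\ell,i}\le\omega$, this settles $\alpha=0$.

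For $\alpha>0$, the tail of $Z$ gives $e_{\ell,i}\le C\exp(-cU^{1/\alpha})$. The two bounds follow from
$$\int_0^\infty e^{-2c\gamma u^{1/\alpha}}du=C\gamma^{-\alpha},\qquad\int_0^\infty\min\{1,C\sqrt n\,e^{-cu^{1/\alpha}}\}\,du\le C(\log_2n)^\alpha.\qquad∎$$

**Lemma 7.** *Assume i.i.d. weights and condition on $\mathcal F_{\ell-1}$, so that the neurons of layer $\ell$ are i.i.d. There is a constant $0<c_1\le\min\{1,\Delta/4\}$ such that, with $\varepsilon_\ell=c_12^{-g_\ell/4}$:*

*(a) a neuron has error at least $\Delta/2$ with probability at least $c\sqrt{d_{\ell-1}}$, whichever measurable activation replaces $\sigma_{\lambda_\ell}$;*

*(b) a neuron has error at least $\varepsilon_\ell$ with probability at least $c\bar\lambda_\ell$.*

*Proof.* Let $w$ be the neuron's weight row, $s$ and $\tilde s$ its two pre-activations, and $t=\tilde s-s=w\cdot(\tilde x_{\ell-1}-x_{\ell-1})$. Take $\mathcal B$ from Lemma 5 for these two feature vectors. Given $w\in\mathcal B$, we have $|t|\le2H$. Both $s$ and $\tilde s$ then have density at least a constant $\rho>0$ on $[\theta-2H,\theta+2H]$.

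(a) Let $\psi$ be the activation. Under the random strategy, condition also on the noise sample, so that $\psi$ is fixed. The error is $|\psi(\tilde s)-\sigma(\tilde s-t)|$. For $|y-\theta|<|t|$, the values $\sigma(y-t)$ and $\sigma(y+t)$ differ by at least $\Delta$. Hence $\psi(y)$ is at distance at least $\Delta/2$ from one of them.

Replacing $w$ by $-w$ preserves its law and the event $\mathcal B$, and changes the sign of $t$. For $w\in\mathcal B$, the conditional probabilities of an error of at least $\Delta/2$ given $w$ and given $-w$ therefore sum to at least $2\rho|t|$. Lemma 5 with $B=\tilde x_{\ell-1}-x_{\ell-1}$ shows that $\mathcal B$ and $|t|\ge\sqrt{d_{\ell-1}/2}$ hold together with probability at least $1/(8\kappa)$. This proves (a).

(b) Suppose first that $\alpha=0$. The function $f(s)=\sigma_{\lambda_\ell}(s+t)$ is $(C/\lambda_\ell)$-Lipschitz. If $f(\theta)\ge(q_0+q_1)/2$, then $f-\sigma\ge\Delta/4$ on $[\theta-c\lambda_\ell,\theta)$. Otherwise, $\sigma-f\ge\Delta/4$ on $[\theta,\theta+c\lambda_\ell]$. Given $w\in\mathcal B$, the variable $s$ falls in the relevant interval with probability at least $c\lambda_\ell$.

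This proves (b) for the expectation strategy, using only the Lipschitz bound. Under the random strategy, $f(s)$ is the conditional mean of the output. On the same interval, the output then differs from $\sigma(s)$ with conditional probability at least $\Delta/(4\omega)$. When it does, the error is at least $\Delta$.

Now suppose that $\alpha>0$. Then $\mathbb P(Z\le-u)\ge c\exp(-Cu^{1/\alpha})$ for $u\ge0$. Take $u=c_2g_\ell^\alpha$, with $c_2\le1$ small enough that this probability is at least $c\,2^{-g_\ell/4}$. If $t\ge0$ and $\theta-\min\{1,\lambda_\ell u\}\le s<\theta$, then
$$\sigma_{\lambda_\ell}(s+t)-\sigma(s)\ge\sigma_{\lambda_\ell}(s)-q_0\ge\Delta\,\mathbb P(Z\le-u)\ge\varepsilon_\ell,$$
provided $c_1$ is small enough. This interval has length at least $c_2\bar\lambda_\ell$. By symmetry, $\mathbb P(\mathcal B,\ t\ge0)\ge\mathbb P(\mathcal B)/2$. ∎

**Lemma 8.** *Assume i.i.d. weights and (1). Let $N_\ell$ count the neurons of layer $\ell$ with error at least $\varepsilon_\ell$. Whichever activations with values in $[q_0,q_{K-1}]$ are used in the later layers,*
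$$\mathbb E[d_D\mid\mathcal F_\ell]\ge c\,(N_\ell/n)^{\gamma_\ell}.$$

*Proof.* We may assume $N_\ell\ge1$. Then $d_\ell\ge\varepsilon_\ell^2N_\ell/n\ge c_1^2n^{-3/2}$, since $g_\ell\le\log_2n$.

Let $j>\ell$ and suppose that $d_{j-1}\ge c_1^2n^{-3/2}$. By Lemma 7(a), the number of errors of size at least $\Delta/2$ in layer $j$ is conditionally binomial. Its mean is at least $cn\sqrt{d_{j-1}}\ge cc_1n^{1/4}$. By Chernoff's bound, it is at least half its mean, except with probability $\exp(-c_0n^{1/4})$. This fixes $c_0$.

On that event, $d_j\ge a\sqrt{d_{j-1}}$ for a constant $a\in(0,1]$. The count is also positive, so $d_j\ge\Delta^2/(4n)\ge c_1^2n^{-3/2}$ and the step can be repeated.

By (1), all the steps succeed with probability at least $1/2$. In that case
$$d_D\ge a^2d_\ell^{\gamma_\ell}\ge a^2\varepsilon_\ell^{2\gamma_\ell}(N_\ell/n)^{\gamma_\ell}.$$
Finally, $\varepsilon_\ell^{2\gamma_\ell}\ge c_1^2/2$, because $g_\ell\gamma_\ell\le1$. ∎

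The next lemma is a finite-width form of the usual product formula for gradient norms [13].

**Lemma 9.** *Assume i.i.d. weights. Then*
$$\prod_{j=1}^D\frac c{\lambda_j}\le\frac1n\mathbb E\|J_1\|_F^2\le\prod_{j=1}^D\frac C{\lambda_j},\qquad\mathbb P(J_\ell=0)\le\sum_{j=\ell}^De^{-cn\lambda_j}.$$
*For bounded noise, we also have $\mathbb P(S_j\ne0\mid\mathcal F_{j-1})\le Cn\lambda_j$.*

*Proof.* We have $0\le\sigma_\lambda'\le C/\lambda$ and $\int\sigma_\lambda'=\omega$, so $\int(\sigma'_\lambda)^2\le C/\lambda$. Choose $z$ with $\mathbb P(|Z|\le z)\ge1/2$, and let $I=[\theta-\lambda z,\theta+\lambda z]$. Then $\int_I\sigma_\lambda'\ge\Delta/2$. It follows that $\int_I(\sigma'_\lambda)^2\ge c/\lambda$, and that $\sigma_\lambda'$ is non-zero on a subset of $I$ of measure at least $c\lambda$.

Condition on $\mathcal F_{j-1}$, and let $B$ be an $\mathcal F_{j-1}$-measurable matrix. The rows $\sigma'_{\lambda_j}(\tilde s_{j,i})\,w_i^\top B$ of $S_jW_jB$ are i.i.d. Given $w_i$, the density of $\tilde s_{j,i}$ is at most $1$. On $\mathcal B$, it is at least a constant on $I$. Lemma 5 now gives
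$$\frac c{\lambda_j}\|B\|_F^2\le\mathbb E\|S_jW_jB\|_F^2\le\frac C{\lambda_j}\|B\|_F^2.$$
If $B\ne0$, it also shows that each row is non-zero with probability at least $c\lambda_j$.

In the same way, $cn/\lambda_j\le\mathbb E\|S_j\|_F^2\le Cn/\lambda_j$, and each diagonal entry of $S_j$ is non-zero with probability at least $c\lambda_j$. Induction on the layers proves the first two claims. For bounded noise, the support of $\sigma_\lambda'$ has measure at most $C\lambda$, and a union bound gives the last claim. ∎

### Proof of Theorem 1

Write $h$ for the maximum in (2) and $\Sigma$ for the sum.

**Upper bound.** Since $\Gamma\le\omega^2$, we may assume $R<1/2$. Then $R=h+\Sigma$, and Lemma 4 applies.

Let $\mathcal Q$ be the event that no neuron flips in layers $1,\dots,m+1$. There are no flips in layer $1$. If there are none in layer $j$, then $n\sqrt{d_j}\le\sqrt n\sum_ie_{j,i}$. By Lemma 6, the probability that the first flip occurs in layer $j+1$ is at most
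$$\mathbb E\min\Big\{1,C\sqrt n\sum_ie_{j,i}\Big\}\le C\sum_i\mathbb E\min\{1,\sqrt n\,e_{j,i}\}\le C\bar n\lambda_j.$$
Summing over $j\le m$ gives $\mathbb P(\mathcal Q^c)\le CR$.

For the remaining layers, put $h_\ell=h^{1/\gamma_\ell}$, so that $h_{\ell-1}=h_\ell^2$. Define
$$V_m=h,\qquad V_\ell=\mathbb E\big[\mathbf 1_{\mathcal Q}(h_\ell+d_\ell)^{\gamma_\ell}\big]\quad(\ell>m).$$
We have $d_\ell\le y_\ell+z_\ell$, where $y_\ell$ is $2\omega^2/n$ times the number of flips and $z_\ell=\frac2n\sum_ie_{\ell,i}^2$. By Lemma 6, their conditional means given $\mathcal F_{\ell-1}$ are at most $A\sqrt{d_{\ell-1}}$ and $A\lambda_\ell$, for a constant $A\ge1$.

Let $\ell\ge m+2$, so that $\mathcal Q\in\mathcal F_{\ell-1}$. If $\ell$ is dense, then $\lambda_\ell\le\bar\lambda_\ell\le h_\ell$, and Jensen's inequality gives
$$\mathbb E[(h_\ell+d_\ell)^{\gamma_\ell}\mid\mathcal F_{\ell-1}]\le\big((1+A)h_\ell+A\sqrt{d_{\ell-1}}\big)^{\gamma_\ell}\le(3A)^{\gamma_\ell}(h_{\ell-1}+d_{\ell-1})^{\gamma_{\ell-1}}.$$

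If $\ell$ is sparse, we use
$$(h_\ell+d_\ell)^{\gamma_\ell}\le(h_\ell+y_\ell)^{\gamma_\ell}+(2/n)^{\gamma_\ell}\sum_ie_{\ell,i}^{2\gamma_\ell}.$$
The first term is bounded as in the dense case. By Lemmas 6 and 4, the second has conditional mean at most $Cn^{1-\gamma_\ell}\gamma_\ell^{-\alpha}\lambda_\ell=Cn^{1-\gamma_\ell}\bar\lambda_\ell$. Hence
$$V_\ell\le(3A)^{\gamma_\ell}V_{\ell-1}+C\bar\lambda_\ell n^{1-\gamma_\ell}\,\mathbf 1\{\ell\text{ sparse}\}.$$

This also holds for $\ell=m+1$. Indeed, $y_{m+1}=0$ on $\mathcal Q$, so we may drop the indicator and apply the same estimates to $(h_{m+1}+z_{m+1})^{\gamma_{m+1}}$.

Since $\sum_\ell\gamma_\ell\le2$, iteration gives $V_D\le9A^2(h+C\Sigma)$. We conclude that $\Gamma\le V_D+\omega^2\mathbb P(\mathcal Q^c)\le CR$.

**Lower bound.** By Lemma 7(b), $N_\ell$ is conditionally binomial with success probability at least $a\bar\lambda_\ell$, for a constant $a\in(0,1]$. For a dense layer, Lemma 8 and (4) give $\Gamma\ge c\bar\lambda_\ell^{\gamma_\ell}$. Hence $\Gamma\ge ch$.

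Put $v_\ell=n^{-\gamma_\ell}$, so that $v_{\ell+1}=v_\ell^2$. Let $T$ be the first sparse layer with $N_T\ge1$, and set $v_T=0$ if there is none. Since $\{T=\ell\}\in\mathcal F_\ell$, Lemma 8 gives $\Gamma\ge c\,\mathbb Ev_T$. Define
$$\Psi(u)=\sum_{\ell\text{ sparse},\ v_\ell>u}n\bar\lambda_\ell,\qquad\text{so that}\quad\int_0^1\Psi=\Sigma.$$
The $v_\ell$ decrease with $\ell$. Thus $v_T>u$ exactly when some sparse layer with $v_\ell>u$ has $N_\ell\ge1$. Conditioning layer by layer gives $\mathbb P(v_T>u)\ge1-e^{-a\Psi(u)}$. By (5),
$$\Gamma\ge c\int_0^1\min\{1,\Psi(u)\}\,du.$$

The function $\Psi$ is non-increasing and right-continuous. Let $u_*$ be the least $u\ge0$ with $\Psi(u)\le1$. The last integral equals $u_*+\int_{u_*}^1\Psi$. If $u_*\ge1/2$, it is at least $1/2$. Otherwise, since $n\bar\lambda_\ell<1$ in sparse layers,
$$\int_0^{u_*}\Psi\le u_*\Psi(u_*)+\sum_{v_\ell\le u_*}v_\ell\le u_*+(u_*+u_*^2+u_*^4+\cdots)\le3u_*,$$
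and the integral is at least $\Sigma/3$. In both cases $\Gamma\ge c\min\{1,\Sigma\}$. Together with $\Gamma\ge ch$, this proves (ii).

For $\alpha=0$ and deterministic activations, Lemmas 7 and 8 used only the range and the Lipschitz constants of the regularisations. This proves the last claim. ∎

### Proof of Proposition 2

(i) Theorem 1 gives $R\le C\eta<1/2$ if $\eta_0$ is small. By Lemma 4, $\sum_{j\le m}n\lambda_j\le C\eta$. The event $J_\ell\ne0$ requires $S_j\ne0$ for all $\ell\le j\le m$. Lemma 9 and the inequality of arithmetic and geometric means give
$$\mathbb P(J_\ell\ne0)\le\prod_{j=\ell}^m(Cn\lambda_j)\le(C\eta/\nu)^\nu.$$

(ii) Let $\eta'=\eta/C$, with $C$ large. Set $\lambda_j=(\eta')^{1/\gamma_j}$ if this number is at least $n^{-1/2}$, and $\lambda_j=\eta'/(nD)$ otherwise. Then $R\le2\eta'$, so $\Gamma\le\eta$. The first case occurs exactly when
$$D-j+1\le\log_2\log_2n-\log_2\log_2(1/\eta').$$
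There are at most $k_n$ such layers, and each has $n\lambda_j\ge\sqrt n$. Lemma 9 completes the proof. ∎

### Proof of Theorem 3

We first determine the noise sensitivity of the hard network. We then convert it into bounds on the energy, by the standard Gaussian rotation argument [14] and the Hermite expansion [15].

**Noise sensitivity.** Write $x_D=\Phi(b_1)$, suppressing $\zeta$. For an independent standard normal vector $b''$, put $b(\varphi)=b_1\cos\varphi+b''\sin\varphi$. For $0<\delta\le1$, define
$$\mathcal N(\delta)=\tfrac1n\mathbb E\|\Phi(b(\delta))-\Phi(b_1)\|^2,\qquad r(\delta)=\min\{\delta^{\gamma_1},\ \delta n^{1-\gamma_1}\}.$$
We claim that there are constants $c_3\le1\le C_3$ with
$$c_3\,r(\delta)\le\mathcal N(\delta)\le C_3\,r(\delta).\tag{6}$$

Each coordinate pair of $(b_1,b(\delta))$ has the law of $U\cos(\delta/2)\mp V\sin(\delta/2)$, with $U,V$ independent standard normal. Up to a null event, a number $\tau$ separates this pair exactly when
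$$|U-\tau/\cos(\delta/2)|<|V|\tan(\delta/2).$$
The probability is at most $C\delta$ for all $\tau$, and at least $c\delta$ for $|\tau|\le|\theta|+H$. Apply this with $\tau=\theta_k-w\cdot x_0$ and average over the row $w$. The number $N$ of first-layer neurons that differ is then binomial, with success probability $p\in[c\delta,C\delta]$.

Now let $d_\ell$ denote the distance between these two hard networks, and include $b''$ in $\mathcal F_1$. The flip bound of Lemma 6 and Jensen's inequality give $\mathbb Ed_\ell^{\gamma_\ell}\le A^{\gamma_\ell}\mathbb Ed_{\ell-1}^{\gamma_{\ell-1}}$ for $\ell\ge2$. Therefore
$$\mathcal N(\delta)\le C\,\mathbb E(N/n)^{\gamma_1}\le C\min\{p^{\gamma_1},pn^{1-\gamma_1}\}\le C_3\,r(\delta),$$
where we used Jensen's inequality again and $N^{\gamma_1}\le N$.

Each differing neuron has error at least $\Delta$. The proof of Lemma 8 thus applies and gives $\mathcal N(\delta)\ge c\,\mathbb E(N/n)^{\gamma_1}$. Use (4) when $n\delta\ge1$. When $n\delta<1$, use $\mathbb P(N\ge1)\ge cn\delta$, which follows from (5). This proves (6).

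The function $r$ is an increasing bijection of $(0,1]$, with
$$r^{-1}(\eta)=\max\{\eta^{1/\gamma_1},\eta n^{\gamma_1-1}\},\qquad F(\eta)=\eta/r^{-1}(\eta)^2.$$
We also have $F(\beta\eta)\le F(\eta)/\beta$ for all $\beta\ge1$ and $\eta>0$.

**Claim (i), lower bound.** Let $G$ be a surrogate with gap at most $\eta$ and finite energy. For each $\varphi$, the vectors $b(\varphi)$ and $\frac d{d\varphi}b(\varphi)$ are independent and standard normal, and independent of $\zeta$. Integrating along the arc and applying Minkowski's inequality gives
$$\tfrac1n\mathbb E\|G(b(\delta))-G(b_1)\|^2\le\delta^2\mathcal E(G).$$
The chain rule holds almost everywhere here, by the theorems of Rademacher and Fubini. The triangle inequality now yields
$$\sqrt{\mathcal N(\delta)}\le2\sqrt\eta+\delta\sqrt{\mathcal E(G)}.$$
Take $\eta_0\le c_3/9$ and $\delta=r^{-1}(9\eta/c_3)$. By (6), the left side is at least $3\sqrt\eta$. Hence
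$$\mathcal E(G)\ge\eta/\delta^2=(c_3/9)\,F(9\eta/c_3)\ge F(81\eta/c_3^2).$$

**Claim (i), upper bound.** Take $\delta=r^{-1}(\eta/C_3)$, so that $\mathcal N(\delta)\le\eta$. Put
$$G=\mathbb E[\Phi(b(\delta))\mid b_1,\zeta].$$
This function is smooth in $b_1$. By Jensen's inequality, its gap is at most $\mathcal N(\delta)$.

Let $\Phi=\sum_k\Phi_k$ be the Hermite decomposition in $b_1$. Put $a_k=\mathbb E\|\Phi_k\|^2/n$ and $\varrho=\cos\delta$. Then $G=\sum_k\varrho^k\Phi_k$, and
$$\mathcal N(\delta)=2\sum_k(1-\varrho^k)a_k,\qquad\mathcal E(G)=\sum_kk\varrho^{2k}a_k.$$
Since $k\varrho^{2k}\le(1-\varrho^k)/(1-\varrho)$ and $1-\varrho\ge\delta^2/4$, we obtain
$$\mathcal E(G)\le2\eta/\delta^2=2C_3F(\eta/C_3)\le F\big(\eta/(2C_3^2)\big).$$

**Claim (ii).** We have $F(u)=u^{1-2^D}$ whenever $u^{2^{D-1}}\ge1/n$. The lower bound therefore follows from (i).

For the upper bound, take $\lambda_\ell=(\eta/C_4)^{2^{D-\ell}}$. If the constant in the hypothesis is at least $C_4$, all layers are dense. By (3), $\Gamma\le\eta$ when $C_4$ is large. Lemma 9 bounds the energy by $C^D(\eta/C_4)^{1-2^D}$. Since $D\le2^D-1$, the factor $C^D$ can be absorbed into the constant.

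**Claim (iii).** If $m\ge2$, then $2^D\ge4\log_2n$. This gives $n^2/2\le n^{2-2^{2-D}}\le n^2$. For $u\le1/2$ it also gives $u^{2-2^D}\ge n^4/4\ge n^2$. Thus $n^2/(2u)\le F(u)\le n^2/u$ for $u\le1/2$, and (i) yields the bounds on $\mathcal E_{\rm all}$.

Suppose that a schedule has $\Gamma\le\eta$. By Theorem 1 and Lemma 4, we have $\sum_{j\le m}\bar n\lambda_j\le C\eta$, and $\lambda_j\le C\eta$ for all $j$. In the lower bound of Lemma 9, the factors with $j>m$ are therefore at least $1$ when $\eta_0$ is small. By the inequality of arithmetic and geometric means, the other factors have product at least $(c\,\bar nm/\eta)^m$.

Conversely, take $\lambda_j=\eta/(C\bar nD)$ for all $j$, with $C$ large. Every layer is sparse and $R\le\eta/C$, so $\Gamma\le\eta$. By Lemma 9, the energy is at most $(C\bar nD/\eta)^D$. ∎
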